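\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Singularities and the Jensen Gap]{Singularities and the Jensen Gap: Sharp Moment Conditions for Averages of Samples with Bounded Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gao, Sitharam and Roitberg bound the Jensen gap by moments when the function $f$ is locally bounded and of polynomial growth. This paper determines how far these two conditions can be relaxed for the average of $N$ i.i.d.\ random vectors in $\R^d$ with a bounded density. Let $f$ have a second-order Taylor expansion at the mean, and let $p\ge2$. The usual $1/N$ formula for the gap holds for all such distributions with $p$ moments if and only if the integrals of $|f|$ over unit balls are $O((1+|x|)^p)$ and the Gaussian averages of $f$ at scale $h\le1$ are $O(h^{-2(p-2)}(1+|x|)^p)$. Thus $2+d/2$ moments, and no fewer, accommodate every integrable singularity away from the mean. For the principal value of $1/x$, with samples of either sign and nonzero mean, the threshold is $5/2$. We also identify which individual distributions with bounded density and finite variance tolerate every such integrable singularity.
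\end{abstract}

\maketitle

\section{Introduction}

Let $X,X_1,X_2,\dots$ be i.i.d.\ in $\R^d$ with mean $\mu$, and let $\bar X_N$ be the average of $X_1,\dots,X_N$. The Jensen gap
\[
\J_N(f)=\E f(\bar X_N)-f(\mu)
\]
is the bias of the plug-in estimator of $f(\mu)$. It is also the error made when a fluctuating physical quantity is replaced by its ensemble average. Suppose that $f$ has a second-order Taylor expansion at $\mu$ with Hessian $A$, and that $X$ has covariance $\Sigma$. The standard approximation is then
\begin{equation}\label{eq:delta}
\J_N(f)=\frac{\operatorname{tr}(A\Sigma)}{2N}+o(1/N).
\end{equation}
Results of this type control $f$ away from $\mu$ by boundedness or by a pointwise growth condition; see \cite{cramer,khan} and, recently, \cite{volkov}.

Gao, Sitharam and Roitberg \cite{gsr} give a general bound of this kind on the line. They assume that $f$ is bounded on compact sets, that $f(x)=O(|x|^p)$ at infinity, and that $f(x)-f(\mu)=O(|x-\mu|^\alpha)$ after a linear shift. When $X$ has $p\ge\max(2,\alpha)$ moments, their bound gives $\J_N(f)=O(N^{-\alpha/2})$. They end by proposing to weaken the first two assumptions, which exclude $\log x$, exponentials, and their own motivating example $1/x$.

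One might expect an integrable singularity far from $\mu$ to be harmless once $X$ has a smooth density and finite variance. An elementary example shows otherwise. Take $f(x)=|x-1|^{-s}$ with $0<s<1$, and fix $2<q<2+s/2$. Let $X=Z+Y$, where $Z$ is standard Gaussian and the independent variable $Y$ equals $\pm2^k$ with probabilities proportional to $2^{-kq}$, $k\ge1$. Suppose $N$ is a large power of $2$. With probability at least $cN^{1-q}$, exactly one $Y_i$ equals $N$ and all other terms add up to $O(\sqrt N)$. In that case $\bar X_N$ lands within $O(N^{-1/2})$ of the singularity. Hence
\[
\J_N(f)\ge cN^{1-q}\,N^{s/2}-O(1/N),
\]
and \eqref{eq:delta} fails. One large sample carries the average to the singularity, and the other samples blur $f$ at scale $N^{-1/2}$. Our main results show that this mechanism is the only obstruction, and that it can be activated against every function that is too large after blurring.

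\subsection{Contribution and Comparison}

Fix $p\ge1$ and $\mu\in\R^d$. Let $\D_p$ be the class of distributions with mean $\mu$, a bounded density and a finite $p$th moment. Throughout, $Z$ is a standard Gaussian vector. Let $\G_p\subset\D_p$ consist of the distributions of $\mu+Z+Y$, where $Y\in L^p$ is discrete, centered and independent of $Z$. All functions are real-valued and Borel. An asymptotic statement about $\J_N(f)$ includes the assertion that $\E|f(\bar X_N)|<\infty$ for large $N$. Write
\[
\br{x}=1+|x|,\qquad \|g\|=\sup_x\frac{|g(x)|}{\br{x}^p},\qquad T_\tau f(x)=\E f(x+\sqrt\tau Z),
\]
and define
\[
L(f)=\sup_x\br{x}^{-p}\int_{|y-x|\le1}|f(y)|\,dy,\qquad H_f(t)=\|T_{1/t}f\|\quad(t\ge1).
\]
A \emph{gauge} is a nondecreasing function $a:[1,\infty)\to[1,\infty)$ with $a(2t)=O(a(t))$. We prove the following.

\begin{itemize}
\item Let $f$ vanish near $\mu$, with $L(f)<\infty$. If $H_f=O(a)$ for a gauge $a$, then $\J_N(f)=o(N^{1-p}a(N))$ for every distribution in $\D_p$. Otherwise, for some distribution in $\G_p$, the gap is not even $O(N^{1-p}a(N))$ (Theorems \ref{thm:upper} and \ref{thm:lower}).
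\item Let $p\ge2$ and let $f$ have a second-order expansion at $\mu$. Then \eqref{eq:delta} holds throughout $\D_p$ if and only if
\[
L(f)<\infty\quad\text{and}\quad H_f(t)=O(t^{p-2}).
\]
There are corresponding criteria for the rate $N^{-\alpha/2}$ and for convergence to $0$ (Theorem \ref{thm:class}). For $p=2$ the criterion is the local boundedness and growth assumed in \cite{gsr}, up to a null set. For $d=1$ and $2<p<5/2$, its second part says that the primitive of $f$ satisfies a weighted H\"older condition of exponent $5-2p$.
\item A given distribution in $\D_2$ satisfies \eqref{eq:delta} for all integrable $f$ with a second-order expansion at $\mu$ if and only if
\begin{equation}\label{eq:window}
\Prob\big(|X-\mu-x|\le\sqrt{|x|}\big)=O(|x|^{-2-d/2})\qquad(|x|\to\infty)
\end{equation}
(Theorem \ref{thm:laws}).
\end{itemize}

The closest earlier result is the non-uniform local limit theorem of Bobkov, Chistyakov and G\"otze \cite{bcg}. For $d=1$ and $2\le p<3$, it implies that the density of $\bar X_N$ is $o(N^{3/2-p})$ away from $\mu$. The sufficiency of $5/2$ moments for integrable $f$ on the line follows from it. Together with a tail estimate, it also gives the one-dimensional sufficiency statements in Examples \ref{ex:power} and \ref{ex:log}. A bound on the size of the density cannot detect cancellation in $f$, however, and it gives no necessary condition on $f$. The contributions here are the upper bound that uses cancellation, the matching lower bound for each individual $f$, and the resulting characterizations. We know of no earlier version of these.

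Logarithms and reciprocals of averages of \emph{positive} samples have been studied in importance sampling \cite{ds,dr,djkw}. There, no single sample can carry the average to the singularity, and our lower bounds do not apply under that restriction. The one-big-jump mechanism and the role of the scale $\sqrt{|x|}$ are familiar from large deviation theory \cite{dds}. Condition \eqref{eq:window} is similar in spirit to the local criteria of Caravenna and Doney for the strong renewal theorem \cite{cd}.

In the examples below $\mu\ne0$, and $p\ge2$ whenever \eqref{eq:delta} is mentioned. In each of them the constant in the upper bound of \cite{gsr} is infinite.

\begin{example}\label{ex:power}
Let $f(x)=|x|^{-s}$ with $0<s<d$. The function $T_\tau f$ is largest at $0$, where it equals $c\tau^{-s/2}$, so $H_f(t)\asymp t^{s/2}$. Hence \eqref{eq:delta} holds throughout $\D_p$ exactly when $p\ge2+s/2$. The Coulomb potential in $\R^3$ requires $5/2$ moments.
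\end{example}

\begin{example}\label{ex:log}
Let $f(x)=\log|x|$. The same argument, applied to the negative part of $f$, gives $H_f(t)\asymp\log t$ as $t\to\infty$. Every $p>2$ suffices for \eqref{eq:delta}, but $p=2$ does not. On $\D_2$ the gap is $o(N^{-1}\log N)$, and $\log N$ cannot be replaced by a gauge of smaller order.
\end{example}

\begin{example}
Let $d=1$ and $f(x)=1/x$, with the expectation taken as a Cauchy principal value, as in \cite{peng}. The approximation
\[
\E[1/\bar X_N]=\frac1\mu+\frac{\operatorname{Var}X}{\mu^3N}+o(1/N)
\]
holds throughout $\D_p$ exactly when $p\ge5/2$. For $1\le p<3/2$ the left side can even be unbounded in $N$ (Proposition \ref{prop:pv}).
\end{example}

\begin{example}
Let $d=1$ and $f(x)=|x|^{-s}\sin(1/|x|)$ with $0<s<1$. The integral of $f$ over an interval of length $h\le1$ is $O(h^{1-s/2})$: integrate by parts where $|x|\le\sqrt h$, and use $|f|\le h^{-s/2}$ elsewhere. Intervals between consecutive zeros show that the exponent is sharp. By Proposition \ref{prop:primitive}, the threshold for \eqref{eq:delta} is $p=2+s/4$. For $|f|$ it is $2+s/2$, since $\int_0^h|f|\asymp h^{1-s}$. So no criterion that depends only on $|f|$ can be exact.
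\end{example}

\section{First Main Result: Upper bound}

We first bound the contribution of the part of $f$ that lies away from the mean. Section \ref{sec:hyp} then shows that the assumptions on $L(f)$ and on the density are needed.

\begin{theorem}\label{thm:upper}
Let $p\ge1$, let $a$ be a gauge, and suppose that
\begin{enumerate}
\item $f$ vanishes in a neighborhood of $\mu$;
\item $L(f)<\infty$;
\item $H_f(t)=O(a(t))$.
\end{enumerate}
Then, for every distribution in $\D_p$, we have $\E|f(\bar X_N)|<\infty$ for $N\ge d+3$, and
\[
\J_N(f)=o\big(N^{1-p}a(N)\big).
\]
\end{theorem}

A translation changes $\br{x}$ by bounded factors, so in proofs we take $\mu=0$ unless stated otherwise. Fix $0<\delta\le1$ such that $f=0$ on $\{|x|<\delta\}$. Constants $C,c>0$ may depend on $d,p,\delta,f,a$ and the distribution, but not on $N$, $t$ or $x$.

Since $\br{x+y}\le\br{x}\br{y}$, every signed measure $\nu$ satisfies
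\begin{equation}\label{eq:conv}
\|g*\nu\|\le\|g\|\int\br{y}^p\,|\nu|(dy).
\end{equation}
The density of $Z/\sqrt t$ at $y$ is at most $t^{d/2}e^{-(t-1)|y|^2/2}e^{-|y|^2/2}$. Moreover $\int|f(x+y)|e^{-|y|^2/2}dy\le CL(f)\br{x}^p$. Thus $L(f)<\infty$ implies
\begin{equation}\label{eq:crude}
H_f(t)\le Ct^{d/2}.
\end{equation}
If in addition $f=0$ on $\{|x|<\delta\}$, the same estimates give
\begin{equation}\label{eq:small}
\sup_{|x|\le\delta/2}|T_{1/t}f(x)|\le Ce^{-ct}.
\end{equation}
Finally, \eqref{eq:conv} and the semigroup law $T_{\tau+\tau'}=T_\tau T_{\tau'}$ yield, for $1\le t\le t'$ and every multi-index $\beta$,
\begin{equation}\label{eq:semi}
H_f(t)\le CH_f(t'),\qquad \|\partial^\beta T_{1/t}f\|\le C_\beta t^{|\beta|/2}H_f(2t).
\end{equation}

The proof rests on three lemmas about a distribution in $\D_p$. Write $\rho$ for its density, and put $n=d+3$ and $S=X_1+\dots+X_n$.

\begin{lemma}\label{lem:int}
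If $L(f)<\infty$, then $\E|f(w+S/N)|\le CN^d\br{w}^p$ for all $w\in\R^d$ and $N\ge1$.
\end{lemma}

\begin{proof}
For $k\in\mathbb Z^d$, let $\rho_k$ be the restriction of $\rho$ to $k+[0,1)^d$, and let $m_k=\int\rho_k$. The density of $S$ is the sum of all convolutions $\rho_{k_1}*\dots*\rho_{k_n}$. At the cost of a factor $n$, we keep only those in which $|k_1|$ is the largest of the $|k_i|$.

For each $j$, the convolution is at most $\|\rho\|_\infty\prod_{i\ne j}m_{k_i}$. The geometric mean of these bounds over $j=2,\dots,n$ is
\[
\|\rho\|_\infty\,m_{k_1}\prod_{i\ge2}m_{k_i}^\theta,\qquad \theta=\frac{d+1}{d+2}.
\]
The convolution is supported within a bounded distance of $k_1+\dots+k_n$. The integral of $y\mapsto|f(w+y/N)|$ over that set is at most $CN^dL(f)\br{w}^p\br{k_1}^p$. It remains to sum over the $k_i$. We have $\sum_km_k\br{k}^p<\infty$, and H\"older's inequality gives
\[
\sum_km_k^\theta\le\Big(\sum_km_k\br{k}\Big)^\theta\Big(\sum_k\br{k}^{-d-1}\Big)^{1-\theta}<\infty.\qedhere
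\]
\end{proof}

The next lemma extracts a smooth independent summand from $\bar X_N$. Such splittings are classical; see \cite{bc} for their use in limit theorems.

\begin{lemma}\label{lem:split}
Write $\bar X_N=S/N+W$. For large $N$, on a suitable probability space, there is an event $\Omega$ with the following properties.
\begin{enumerate}
\item $(X_1,\dots,X_n)$ is independent of $(W,\one_\Omega)$, and $\E[\br{W}^p;\Omega^c]\le Ce^{-cN}$.
\item Given $\Omega$, we have $\bar X_N=R+U$ with $R$ and $U$ independent, $|U|\le\delta/4$ and $\E|U|^2\le C/N$.
\item $U$ has an even continuous density $b$. For each fixed $\beta$ and large $N$, we have $\int|\partial^\beta b|\le C_\beta N^{|\beta|/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\rho\in L^1\cap L^\infty$, the function $\rho*\rho$ is continuous. It therefore dominates $q$ times the uniform density on some cube $z+[-r,r]^d$, where $0<q\le1/2$. Group $X_{n+1},\dots,X_N$ into pairs, with at most one left over. Generate each pair sum by tossing a coin that shows heads with probability $q$. At the $i$th head use $z+U_i$, where the $U_i$ are independent and uniform on $[-r,r]^d$. At a tail, draw from the residual distribution.

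Fix $0<\kappa\le q/4$ with $\kappa r\sqrt d\le\delta/4$, and put $m=\lfloor\kappa N\rfloor$. Let $\Omega$ be the event that there are at least $m$ heads, and let $U=(U_1+\dots+U_m)/N$. Then (2) holds. Hoeffding's inequality gives $\Prob(\Omega^c)\le e^{-cN}$. Given the coins, the summands have uniformly bounded $p$th moments. By Minkowski's inequality the conditional expectation of $\br{W}^p$ is bounded, which proves (1).

For (3), consider one coordinate of a sum of $m'\ge cN$ of the vectors $U_i/N$. Its density is even, unimodal and Lipschitz, with maximum at most
\[
\frac1{2\pi}\int_\R\Big|\frac{\sin(r\xi/N)}{r\xi/N}\Big|^{m'}d\xi\le C\sqrt N.
\]
Its derivative therefore has $L^1$ norm at most $C\sqrt N$. The coordinates are independent. Cut $U_1,\dots,U_m$ into $|\beta|$ blocks of comparable size, and put one derivative on the density of each block.
\end{proof}

The last lemma is a standard truncation estimate, included for completeness.

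\begin{lemma}\label{lem:tail}
For every $\epsilon>0$, we have $\E[|\bar X_N|^p;|\bar X_N|\ge\epsilon]=o(N^{1-p})$.
\end{lemma}

\begin{proof}
For centered i.i.d.\ vectors $V_i$ and $q\ge2$, Rosenthal's inequality says that
\[
\E|\bar V_N|^q\le CN^{1-q}\E|V_1|^q+C(N^{-1}\E|V_1|^2)^{q/2}.
\]
For $1\le q\le2$ the first term suffices, by the von Bahr--Esseen inequality; see \cite{petrov} for both.

Let $X'$ and $X''$ be the centered versions of $X\one_{|X|\le N}$ and $X\one_{|X|>N}$, so that $X=X'+X''$. One of their two averages has norm at least $|\bar X_N|/2$. Hence
\[
|\bar X_N|^p\one_{|\bar X_N|\ge\epsilon}\le C|\bar X'_N|^{2p}+C|\bar X''_N|^p.
\]
By dominated convergence,
\begin{align*}
N^{1-q}\E[|X|^q;|X|\le N]&=o(N^{1-p})\qquad(q>p),\\
N^{1-q}\E[|X|^q;|X|>N]&=o(N^{1-p})\qquad(q\le p).
\end{align*}
These handle all terms produced by the two inequalities, except the variance term for $X'$ when $p\ge2$. That term is $O(N^{-p})$.
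\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Integrability follows from Lemma \ref{lem:int} by conditioning on $W$. Together with Lemma \ref{lem:split}(1), the same lemma gives
\begin{equation}\label{eq:bad}
\E[|f(\bar X_N)|;\Omega^c]\le CN^de^{-cN}.
\end{equation}
On the other event, $\E[f(\bar X_N);\Omega]=\E[g(R);\Omega]$ with $g=f*b$. The function $g$ is continuous and $\|g\|<\infty$. We claim that
\begin{equation}\label{eq:kernel}
\|g\|\le Ca(N).
\end{equation}

Choose $\gamma\ge0$ such that $a(ut)\le Cu^\gamma a(t)$ for $u,t\ge1$, and an integer $k>\gamma$. Fix $x$ and set $\psi(\tau)=T_\tau g(x)$. By the heat equation, $\psi^{(j)}(\tau)=2^{-j}(T_\tau f*\Delta^jb)(x)$. For $j\le k$ and $0<\tau\le1/N$, inequality \eqref{eq:conv} and Lemma \ref{lem:split}(3) give
\[
|\psi^{(j)}(\tau)|\le CN^ja(1/\tau)\br{x}^p\le CN^j(N\tau)^{-\gamma}a(N)\br{x}^p.
\]
Since $\psi(\tau)\to g(x)$ as $\tau\to0$, Taylor's formula at $1/N$ yields
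\[
g(x)=\sum_{j<k}\frac{(-1/N)^j}{j!}\psi^{(j)}(1/N)+\frac{(-1)^k}{(k-1)!}\int_0^{1/N}\tau^{k-1}\psi^{(k)}(\tau)\,d\tau.
\]
Each term is $O(a(N)\br{x}^p)$, which proves \eqref{eq:kernel}.

Now $g(R)=0$ unless $|R|\ge3\delta/4$. In that case $|\bar X_N|\ge\delta/2$ and $\br{R}\le C|\bar X_N|$. Therefore
\begin{equation}\label{eq:good}
\big|\E[f(\bar X_N);\Omega]\big|\le Ca(N)\,\E[|\bar X_N|^p;|\bar X_N|\ge\delta/2].
\end{equation}
Lemma \ref{lem:tail} and \eqref{eq:bad} complete the proof.
\end{proof}

\subsection{Tightness of the hypotheses}\label{sec:hyp}

If $L(f)=\infty$, the gap need not exist for any sample size.

\begin{prop}\label{prop:growth}
If $L(f)=\infty$, then some distribution in $\G_p$ has $\E|f(\bar X_N)|=\infty$ for every $N$.
\end{prop}

\begin{proof}
Choose $x_k$ with $\int_{|y-x_k|\le1}|f|\ge4^k\br{x_k}^p$. For all $j,k\ge1$, put mass $2^{-j-k-2}j^{-p}\br{x_k}^{-p}$ at each of the points $\pm jx_k$. Put the remaining mass, which is at least $1/2$, at $0$. This defines a centered $Y\in L^p$ with $\Prob(\bar Y_N=x_k)\ge c_N2^{-k}\br{x_k}^{-p}$. The density of $\bar Z_N$ is bounded below on the unit ball. Hence $\E|f(\bar Z_N+\bar Y_N)|\ge c'_N2^k$ for every $k$, where $c'_N>0$.
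\end{proof}

If unbounded densities are allowed, the local boundedness assumed in \cite{gsr} cannot be relaxed, apart from null sets, however many moments exist.

\begin{prop}
Let $f$ be locally integrable but not essentially bounded on some ball. Then some compactly supported, absolutely continuous distribution with mean $\mu$ has $\E|f(\bar X_N)|=\infty$ for every $N$.
\end{prop}

\begin{proof}
Take Lebesgue points $x_k$ of $f$ in that ball with $|f(x_k)|>2^{k^2}$. Let $B_k$ be a ball about $x_k$ of radius at most $1$. The average of $N$ independent uniform points of $B_k$ lies in $B_k$ and has density at most $N^d/|B_k|$. So, if $B_k$ is small enough, $|f|$ has expectation at least $2^{k^2}$ at this average for every $N\le k$. Mix the uniform distributions on $B_k$ and $-B_k$, $k\ge1$, with weight $2^{-k-1}$ each. Then $\E|f(\bar X_N)|\ge2^{k^2-(k+1)N}$ for all $k\ge N$.
\end{proof}

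\section{Second Main Result: Lower bound}

We now prove that the third condition of Theorem \ref{thm:upper} is necessary for each individual function. Section \ref{sec:class} combines the two bounds. Section \ref{sec:pv} extends them to $1/x$, and Section \ref{sec:laws} treats a fixed distribution.

\begin{theorem}\label{thm:lower}
Let $p\ge1$, let $a$ be a gauge, and suppose that
\begin{enumerate}
\item $f$ vanishes in a neighborhood of $\mu$;
\item $L(f)<\infty$;
\item $H_f(t)/a(t)$ is unbounded.
\end{enumerate}
Then some distribution in $\G_p$ satisfies
\[
\limsup_{N\to\infty}\frac{|\J_N(f)|}{N^{1-p}a(N)}=\infty.
\]
\end{theorem}

We use a gliding hump construction, adding rare jumps one at a time. Since $f$ may change sign, the jumps already added could in principle average away the large values of $T_{1/N}f$. The following lemma, proved by Lindeberg's replacement method, rules this out.

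\begin{lemma}\label{lem:taub}
Assume $L(f)<\infty$. Let $Y$ be centered with finitely many values, and put $v_N(x)=\E\,T_{1/N}f(x+\bar Y_N)$. If $\|v_N\|=O(a(N))$, then $H_f=O(a)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the covariance of $Y$, and let the $G_i$ be independent centered Gaussian vectors with covariance $\Gamma$. In the definition of $v_N$, replace the $Y_i/N$ by the $G_i/N$ one at a time. At each step the Taylor terms of order at most two have the same expectation. The mixed averages have uniformly bounded $p$th moments. By \eqref{eq:semi}, one step therefore changes the value at $x$ by at most
\[
CN^{-3}\max_{|\beta|=3}\|\partial^\beta T_{1/N}f\|\,\br{x}^p\le CN^{-3/2}H_f(2N)\br{x}^p.
\]
After $N$ steps we find that $f$, convolved with the Gaussian of covariance $(I+\Gamma)/N$, has norm at most $Ca(N)+CN^{-1/2}H_f(2N)$.

Choose an integer $K$ with $KI\ge I+\Gamma$. Convolving with one more Gaussian and using \eqref{eq:conv}, we get the same bound for $H_f(N/K)$ when $N\ge K$. Taking $N=\lceil Kt\rceil$ and using \eqref{eq:semi} gives
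\[
H_f(t)\le Ca(t)+Ct^{-1/2}H_f(4Kt)\qquad(t\ge1).
\]
Apply this inequality $d$ times to obtain $H_f(t)\le Ca(t)+Ct^{-d/2}H_f((4K)^dt)$. The last term is bounded by \eqref{eq:crude}, and $a\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For a centered $Y\in L^p$, the gap for the distribution of $Z+Y$ is
\[
\Phi_N(Y)=\E\,T_{1/N}f(\bar Y_N).
\]
The function $T_{1/N}f$ is continuous and $O(\br{x}^p)$. By uniform integrability, $\Phi_N$ is therefore continuous on $L^p$ for each fixed $N$.

\emph{Adding one jump.} Let $Y$ be centered with finitely many values, and define $v_N$ as in Lemma \ref{lem:taub}. By that lemma, $\|v_N\|/a(N)\to\infty$ along a subsequence, to which we restrict $N$. By \eqref{eq:small}, \eqref{eq:crude} and Hoeffding's inequality for $\bar Y_N$,
\begin{equation}\label{eq:vsmall}
\sup_{|x|\le\delta/4}|v_N(x)|\le Ce^{-cN}.
\end{equation}
Put $C_p=\sum_{j\ge2}(2j)^p/j!$ and fix $0<\eta\le\min(\delta/8,\,1/(8C_p))$. Choose $x=x_N$ with $|v_N(x)|\ge\frac12\|v_N\|\br{x}^p$. Define
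\[
\lambda=\eta N^{1-p}\br{x}^{-p},\qquad V=\frac{Nx}{1-\lambda}\Big(B-\frac\lambda N\Big),
\]
where $B$ is an independent Bernoulli variable with mean $\lambda/N$. Then $\lambda\le\eta<1/2$, the vector $V$ is centered, and
\begin{equation}\label{eq:cost}
\E|V|^p\le\frac{2\lambda}{N}(2N|x|)^p\le2^{p+1}\eta.
\end{equation}
If $M$ is binomial with parameters $N$ and $\lambda/N$, then
\[
\Phi_N(Y+V)=\E\,v_N\Big(\frac{M-\lambda}{1-\lambda}\,x\Big).
\]
We estimate the absolute values of three contributions.
\begin{itemize}
\item If $M=0$, the argument has norm at most $2\lambda|x|\le2\eta\le\delta/4$. By \eqref{eq:vsmall} the contribution is at most $Ce^{-cN}$.
\item The event $M=1$ has probability at least $\lambda(1-\lambda)\ge\lambda/2$, and the argument is $x$. The contribution is at least $\frac14\lambda\|v_N\|\br{x}^p$.
\item For $j\ge2$, the event $M=j$ has probability at most $\lambda^j/j!$, and the argument has norm at most $2j|x|$. Together these events contribute at most $C_p\lambda^2\|v_N\|\br{x}^p\le\frac18\lambda\|v_N\|\br{x}^p$.
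\end{itemize}
Consequently
\begin{equation}\label{eq:gain}
|\Phi_N(Y+V)|\ge\frac\eta8N^{1-p}\|v_N\|-Ce^{-cN}.
\end{equation}
For fixed $\eta$, the right side divided by $N^{1-p}a(N)$ tends to infinity along the subsequence.

\emph{Iteration.} Start from $Y^{(0)}=0$. By \eqref{eq:cost} and \eqref{eq:gain}, we can choose successively $\eta_k\le2^{-k}$, integers $N_k\ge k$, and $Y^{(k)}=Y^{(k-1)}+V_k$ such that
\[
|\Phi_{N_k}(Y^{(k)})|>kN_k^{1-p}a(N_k).
\]
By continuity, this inequality persists on a closed $L^p$ ball of some radius $r_k\in(0,1]$ about $Y^{(k)}$. At each stage $j\ge2$ we take $\eta_j$ so small that $\|V_j\|_{L^p}\le2^{-j}\min_{k<j}r_k$. Then $Y=\sum_jV_j$ converges in $L^p$, is centered, and lies in all these balls.

The means of the Bernoulli variables are summable, so almost surely only finitely many of them are nonzero. The deterministic part of $V_j$ has norm at most $2\eta_j$. Hence $Y$ is discrete, and $Z+Y$ has the required distribution.
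\end{proof}

\subsection{The exact class of functions}\label{sec:class}

The two main results give the weakest possible replacement for local boundedness and polynomial growth.

\begin{theorem}\label{thm:class}
Consider any one of the following settings.
\begin{enumerate}
\item[(A)] $f$ is continuous at $\mu$, $p\ge1$ and $r=0$. The conclusion is $\J_N(f)\to0$.
\item[(B)] $|f(x)-\ell(x)|\le C|x-\mu|^\alpha$ on a neighborhood of $\mu$, with $\ell$ affine and $\alpha>0$. Here $p\ge\max(2,\alpha)$ and $r=\alpha/2$. The conclusion is $\J_N(f)=O(N^{-\alpha/2})$.
\item[(C)] $f$ has a second-order Taylor expansion at $\mu$, $p\ge2$ and $r=1$. The conclusion is \eqref{eq:delta}.
\end{enumerate}
The conclusion holds for every distribution in $\D_p$ if and only if
\begin{equation}\label{eq:criterion}
L(f)<\infty\quad\text{and}\quad H_f(t)=O(t^{p-1-r}).
\end{equation}
If \eqref{eq:criterion} fails, then for some distribution in $\G_p$ either $f(\bar X_N)$ is never integrable or $N^r\J_N(f)$ is unbounded. The first condition in \eqref{eq:criterion} implies the second, for all $f$ in the setting, exactly when $p\ge1+r+d/2$.
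\end{theorem}

\begin{proof}
Let $\ell=f(0)$ in (A), and let $\ell$ be the first-order Taylor polynomial in (C). For small $\delta$, let $f_0$ equal $f$ on $\{|x|<\delta\}$ and $\ell$ elsewhere. Then $\|f_0\|<\infty$.

We check that $f_0$ satisfies the conclusion throughout $\D_p$. In (A) this follows from the law of large numbers and bounded convergence. In (B) the argument of \cite{gsr} and Rosenthal's inequality give
\[
|\J_N(f_0)|\le C\,\E|\bar X_N|^\alpha\le C(\E|\bar X_N|^p)^{\alpha/p}=O(N^{-\alpha/2}).
\]
In (C), the second-order Taylor remainder of $f_0$ is $O(|x|^2)$ everywhere and $o(|x|^2)$ at $0$. The variables $N|\bar X_N|^2$ are uniformly integrable, because they converge in distribution and have the same mean as their limit. So the remainder has expectation $o(1/N)$.

The function $f_1=f-f_0$ vanishes near $0$. Since $\|f_0\|<\infty$, it satisfies \eqref{eq:criterion} if and only if $f$ does. With the gauge $a(t)=t^{p-1-r}$, Theorem \ref{thm:upper} gives $\J_N(f_1)=o(N^{-r})$ under \eqref{eq:criterion}. If \eqref{eq:criterion} fails, apply Proposition \ref{prop:growth} to $f$ or Theorem \ref{thm:lower} to $f_1$.

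For the last assertion, \eqref{eq:crude} covers $p\ge1+r+d/2$. For smaller $p$, choose $s$ with $2(p-1-r)<s<d$, and restrict $|x-z|^{-s}$ to a small ball about a point $z\ne\mu$. This function is integrable, and $H_f(t)\asymp t^{s/2}$.
\end{proof}

Since $T_\tau f\to f$ locally in $L^1$, the condition $H_f=O(1)$ says that $|f(x)|\le C\br{x}^p$ almost everywhere. So, for \eqref{eq:delta} under finite variance alone, the hypotheses of \cite{gsr} are necessary up to a null set. For $s>0$, the condition $H_f(t)=O(t^{s/2})$ is the heat kernel description of a weighted Besov space $B^{-s}_{\infty,\infty}$; compare \cite{triebel}. On the line it has the following classical elementary form.

\begin{prop}\label{prop:primitive}
Let $d=1$, $L(f)<\infty$ and $0\le s<1$. Then $H_f(t)=O(t^{s/2})$ if and only if
\[
\Big|\int_x^{x+h}f\Big|\le C\br{x}^ph^{1-s}\qquad(x\in\R,\ 0<h\le1).
\]
\end{prop}

\begin{proof}
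Let $F$ be a primitive of $f$, and let $\varphi_\tau$ be the density of $\sqrt\tau Z$. The displayed condition gives $|F(x+y)-F(x)|\le C\br{x}^p|y|^{1-s}\br{y}^{p+1}$ for all $y$. Inserting this in
\[
T_\tau f(x)=-\int\big(F(x+y)-F(x)\big)\varphi_\tau'(y)\,dy
\]
gives $\|T_\tau f\|\le C\tau^{-s/2}$ for $\tau\le1$. Conversely, by the heat equation,
\[
\int_x^{x+h}f=\int_x^{x+h}T_{h^2}f-\frac12\int_0^{h^2}\big[(T_\tau f)'(x+h)-(T_\tau f)'(x)\big]\,d\tau.
\]
If $H_f(t)=O(t^{s/2})$, then \eqref{eq:semi} gives $\|(T_\tau f)'\|\le C\tau^{-(1+s)/2}$. Both terms are therefore $O(\br{x}^ph^{1-s})$.
\end{proof}

In setting (C) with $2\le p<5/2$ we have $s=2(p-2)$, so the H\"older exponent is $5-2p$.

\subsection{Expanding the scope to principal values}\label{sec:pv}

The function $1/x$ is not locally integrable, but both main arguments still apply. In this subsection we do not translate $\mu$ to $0$.

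\begin{prop}\label{prop:pv}
Let $d=1$ and $\mu\ne0$. For every distribution in $\D_1$ and every $N\ge2$, the limit
\[
I_N=\lim_{\epsilon\to0}\E\big[1/\bar X_N;|\bar X_N|>\epsilon\big]
\]
exists. Moreover:
\begin{enumerate}
\item If $p\ge3/2$, then $I_N\to1/\mu$ throughout $\D_p$. If $1\le p<3/2$, then $I_N$ is unbounded for some distribution in $\G_p$.
\item If $p\ge5/2$, then $N(I_N-1/\mu)\to\mu^{-3}\operatorname{Var}X$ throughout $\D_p$. If $2\le p<5/2$, this sequence is unbounded for some distribution in $\G_p$.
\end{enumerate}
\end{prop}

\begin{proof}
The function $x^{-1}\one_{|x|>|\mu|/2}$ is bounded and is smooth near $\mu$, so Theorem \ref{thm:class} applies to it. It remains to study $g_\epsilon(x)=x^{-1}\one_{\epsilon<|x|\le|\mu|/2}$. Its Fourier transform
\[
-2i\int_\epsilon^{|\mu|/2}\frac{\sin\xi x}{x}\,dx
\]
is bounded uniformly in $\epsilon$ and $\xi$, and converges pointwise as $\epsilon\to0$. Suppose that $V$ has an integrable characteristic function $\chi$. Fourier inversion then shows that $\E g_\epsilon(w+V)$ converges as $\epsilon\to0$ and is bounded by $C\int|\chi|$, uniformly in $w$ and $\epsilon$.

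Since $\rho\in L^2$, we have $\int|\chi|\le CN$ whenever $V$ is a sum of at least two of the $X_i/N$. This proves that $I_N$ exists, and gives $|\E g_\epsilon(w+S/N)|\le CN$. Now use Lemma \ref{lem:split} with $\delta=\min(1,|\mu|/2)$. The characteristic function of $U$ is at most $\min(1,CN/\xi^2)$ in modulus, so $|g_\epsilon*b|\le C\sqrt N$. As in \eqref{eq:bad} and \eqref{eq:good}, it follows that
\[
\sup_\epsilon|\E g_\epsilon(\bar X_N)|\le CNe^{-cN}+C\sqrt N\,\Prob(|\bar X_N-\mu|\ge\delta/2)=o(N^{3/2-p}).
\]
This proves both positive assertions.

For the negative assertions, define
\[
T_\tau g(x)=\lim_{\epsilon\to0}T_\tau g_\epsilon(x)=\int_0^{|\mu|/2}\frac{\varphi_\tau(x-y)-\varphi_\tau(x+y)}{y}\,dy.
\]
The Fourier bound gives $|T_\tau g_\epsilon|\le C\tau^{-1/2}$. By bounded convergence, the family $T_\tau g$ obeys the semigroup law, \eqref{eq:crude} and \eqref{eq:semi}. For the same reason, $\lim_\epsilon\E g_\epsilon(\bar X_N)=\E\,T_{1/N}g(\mu+\bar Y_N)$ on $\G_p$. The mean value theorem gives \eqref{eq:small} on $\{|x-\mu|\le\delta/2\}$. These are the only properties of $f$, apart from the unboundedness of $H_f/a$, used in Lemma \ref{lem:taub} and Theorem \ref{thm:lower}.

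The integrand above is positive when $x>0$. Keeping only $0<y<\sqrt\tau$ gives $T_\tau g(\sqrt\tau)\ge c\tau^{-1/2}$ for small $\tau$. Thus $H_g(t)\ge c\sqrt t$ for large $t$. The proof of Theorem \ref{thm:lower} now applies, with $a(t)=t^{p-1}$ in (1) and $a(t)=t^{p-2}$ in (2).
\end{proof}

\subsection{The exact class of distributions}\label{sec:laws}

The counterexamples place their tail mass in narrow clumps. The next theorem shows that, for integrable $f$ and finite variance, such clumps are unavoidable.

\begin{theorem}\label{thm:laws}
For a distribution in $\D_2$, the following are equivalent.
\begin{enumerate}
\item Formula \eqref{eq:delta} holds for every $f\in L^1(\R^d)$ with a second-order Taylor expansion at $\mu$.
\item $\J_N(f)=O(1/N)$ for every $f\in L^1(\R^d)$ that vanishes near $\mu$.
\item Condition \eqref{eq:window} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho_N$ now denote the density of $\bar X_N$. It is bounded for each $N$. Clearly (1) implies (2).

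Assume (2). Apply the uniform boundedness principle to the functionals $f\mapsto N\int f\rho_N$ on $L^1(\{1/2\le|x|\le2\})$. It gives $\rho_N\le C/N$ almost everywhere on this set. For large $|x|$, put $N=\lceil|x|\rceil$ and consider the $N$ disjoint events
\[
\Big\{|X_i-x|\le\sqrt{|x|},\quad\Big|\sum_{j\ne i}X_j\Big|\le K\sqrt N,\quad\max_{j\ne i}|X_j|<N/2\Big\}.
\]
For a large fixed $K$, Chebyshev's inequality shows that each has probability at least $\frac12\Prob(|X-x|\le\sqrt{|x|})$. Each forces $|\bar X_N-x/N|\le(K+1)N^{-1/2}$, an event of probability $O(N^{-1-d/2})$. This proves (3).

Assume (3), and fix $0<\delta\le1$. We first show that, for every fixed $K$,
\begin{equation}\label{eq:ball}
\sup_{|x|\ge\delta/2}\Prob\big(|\bar X_N-x|\le KN^{-1/2}\big)=O(N^{-1-d/2}).
\end{equation}
Let $\epsilon>0$. By conditioning on the other samples, the part of this event on which some $|X_i|>\epsilon N$ has probability at most
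\[
N\sup_z\Prob\big(|X-z|\le K\sqrt N,\ |X|>\epsilon N\big).
\]
The set in question is covered by boundedly many balls of radius $\sqrt{\epsilon N}$ with centers in the set. By (3), this part is $O(N^{-1-d/2})$.

On the remaining part, $|\sum_iX_i\one_{|X_i|\le\epsilon N}|\ge\delta N/4$ for large $N$, while this sum has mean $O(1)$. We use Bennett's inequality \cite{bennett} in the following form. A sum of independent centered real variables, bounded by $M$ and of total variance at most $v$, exceeds $u$ with probability at most $(ev/(uM))^{u/M}$. Apply it to each coordinate and each sign, with $M=2\epsilon N$, $v=N\E|X|^2$ and $u=\delta N/(8\sqrt d)$. The result is $O(N^{-\delta/(16\epsilon\sqrt d)})$, so a small $\epsilon$ proves \eqref{eq:ball}.

Next we pass from balls to densities, using Lemma \ref{lem:split}. Tile $\R^d$ by cubes $Q$ of side $h=N^{-1/2}$. The fundamental theorem of calculus, applied in each coordinate, gives
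\[
\sum_Q\sup_Qb\le\sum_{\beta\in\{0,1\}^d}h^{|\beta|-d}\int|\partial^\beta b|\le CN^{d/2}.
\]
Let $|x|\ge\delta$ and let $Q$ meet the support of $b$. For large $N$, the cube $x-Q$ lies in $\{|y|\ge\delta/2\}$. Given $\Omega$, we have $|U|\le Ch$ with probability at least $1/2$, independently of $R$. Hence \eqref{eq:ball} gives $\Prob(R\in x-Q,\ \Omega)\le CN^{-1-d/2}$. For almost every $|x|\ge\delta$, therefore,
\[
\rho_N(x)\le\E[b(x-R);\Omega]+N^d\|\rho\|_\infty\Prob(\Omega^c)\le C/N.
\]

Finally, let $f$ be as in (1), and take $\delta$ so small that $f\one_{|x|<\delta}$ is bounded. This part of $f$ satisfies \eqref{eq:delta} by Theorem \ref{thm:class}. For the rest, every $\Lambda>0$ gives
\[
N\,\E[|f(\bar X_N)|;|\bar X_N|\ge\delta]\le\Lambda N\,\Prob(|\bar X_N|\ge\delta)+C\int_{|f|>\Lambda}|f|.
\]
Let $N\to\infty$, using Lemma \ref{lem:tail}, and then let $\Lambda\to\infty$.
\end{proof}

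For instance, a unimodal density on the line with finite variance is $O(|x|^{-3})$ at infinity, so it satisfies \eqref{eq:window}. For bounded densities of this kind, integrable singularities require no additional moments.

\section{Further Discussion, Conclusion and Open problems}

For samples with a bounded density, the worst-case effect on the Jensen gap of the part of $f$ away from the mean is the product of two factors. The factor $N^{1-p}$ is the chance of one large sample. The factor $H_f(N)$ is the size of $f$ at the resolution left by the other samples. Theorem \ref{thm:class} turns this into a necessary and sufficient condition, so the boundedness and growth assumptions of \cite{gsr} admit no further weakening on $\D_p$.

Several questions remain. Unlike the inequalities of \cite{gsr}, our bounds are asymptotic, and their constants depend on the distribution. Explicit versions in terms of $\|\rho\|_\infty$ and $\E|X|^p$ would be useful. Our lower bounds hold along subsequences, and we have not determined how dense the bad sample sizes can be. Finally, Proposition \ref{prop:growth} excludes exponentially growing functions from $\D_p$ for every $p$. Under exponential moment assumptions, many moderate deviations compete with one large sample, and we do not know the exact class of functions in that case.

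\end{document}
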